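# Local Graph Clustering with Arbitrarily Weak Node Attributes: an Algorithm and Optimal Guarantees on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Local graph clustering looks for a cluster around a seed node while reading only a small part of the graph. Existing statistical guarantees for using node attributes in this task assume that the cluster is a random graph. We show that attributes help on every graph and at every fixed signal strength. Let $K$ be any set of conductance at most $\phi$. Suppose that the attributes carry independent noise of a common variance, and that their means inside and outside $K$ differ by an arbitrarily small fixed fraction of the noise level. From a random seed in $K$, our algorithm runs in time almost linear in the volume of $K$. Outside an event of probability $o(1)$, it returns a set that lies almost entirely in $K$ and has expected conductance at most $(1+o(1))\phi$. Here $o(1)$ refers to $\phi\to0$ and is uniform over all graphs and cluster sizes. The square-root loss of Cheeger's inequality thus disappears, with no blow-up in volume. If the internal conductance of $K$ is $\Omega(\phi)$, the output also covers almost all of $K$. For noisy labels with bias $\varepsilon$ and well-connected clusters, the relative error is $O(\phi\,\varepsilon^{-4}\log^2(1/\phi))$, and we prove a matching lower bound.

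## 1 Introduction

A local clustering algorithm receives a seed node in an unknown cluster $K$. It should return a good cluster near the seed at a cost governed by $\mathrm{vol}(K)$ rather than by the size of the graph [ST13, ACL06]. If $K$ has conductance $\phi$, classical methods return conductance $O(\sqrt{\phi\log \mathrm{vol}(K)})$, or conductance $O(\sqrt{\phi/\gamma})$ with volume up to $O(\mathrm{vol}(K)^{1+\gamma})$ [AOPT16]. Some loss appears unavoidable. Finding a set of volume $O(\mathrm{vol}(K))$ whose conductance tends to zero with $\phi$ is essentially the task that the small-set expansion hypothesis declares NP-hard [RS10].

Many graphs come with node attributes, and Yang and Fountoulakis [YF23] gave the first proof that a local algorithm can profit from them. In their analysis the edges at $K$ are random, and the attribute means are separated by $\omega(\sqrt{\log n})$ noise units, where $n$ is the number of nodes. At that separation, comparing two attribute vectors already reveals whether an edge leaves $K$. Their simulations indicate that below it, reweighting edges by attribute similarity can be harmful. This leaves two basic questions. Do attributes help when each one is almost pure noise? And do they improve the worst-case conductance guarantees on which the subject was built?

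### 1.1 Our contributions

We answer both questions affirmatively. Fix any positive attribute signal and let $\phi\to0$. No relation between $\phi$ and $n$ is needed, so $\phi$ may be a small constant while $K$ is arbitrarily large.

Our main result, Theorem 3.5, holds for every simple connected graph and every set $K$ of conductance at most $\phi$. Outside an event of probability $o(1)$, the output has all but an $o(1)$ fraction of its volume in $K$, and its expected conductance is at most $(1+o(1))\phi$. The running time is $\mathrm{vol}(K)^{1+o(1)}\log^2 d_{\max}$, where $d_{\max}$ is the maximum degree. The algorithm needs no estimate of $\mathrm{vol}(K)$. It also needs no knowledge of the attribute means, because it learns what it requires near the seed (Theorem 3.7).

We also obtain a recovery guarantee (Theorem 3.6). If the internal conductance $\psi$ of $K$ is at least a constant multiple of $\phi$, the output differs from $K$ in an $o(1)$ fraction of its volume. This includes slowly mixing clusters such as boxes in a grid. For noisy labels, the error rate is optimal up to an absolute constant, even among algorithms that read the whole graph (Theorem 3.8).

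The main difficulty is locality. To keep $n$ and $\mathrm{vol}(K)$ out of the guarantees, each decision must rest on few attributes, so many decisions will be wrong. We must show that these dependent errors neither cut $K$ apart nor let the search escape into an arbitrary surrounding graph with unbounded degrees.

Our results concern clusters of small conductance. They do not subsume those of [YF23], where strong attributes allow conductance close to one.

### 1.2 Previous work

Without attributes, conductance $O(\phi)$ and accurate recovery are known for clusters that mix in time $O(1/\phi)$ [ALM13, OZ14]. The usual sufficient condition is $\psi^2\gtrsim\phi\log\mathrm{vol}(K)$. Kapralov and Kochetkova [KK26] recently gave a sublinear-time same-cluster test for regular graphs with arbitrary surroundings, assuming $\psi^2\gtrsim\phi$.

The statistical analysis of local clustering began with [HFM21]. Following [YF23], Back de Luca, Fountoulakis and Yang [BFY24] allowed labels with constant noise, for a dense random cluster. Satayeva, Gionis and Pindiprolu [SGP26] grow a shortest-path ball in a metric derived from classifier scores, and prove recovery when that metric separates the cluster. Our search also uses a score-based distance. The oracle of [FKK+26] uses mostly correct labels on graphs that decompose into expanders.

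Among global methods, piecewise-constant signals can be denoised on arbitrary graphs [PSST18, FG18], and weak independent predictions improve approximation algorithms for Max-Cut [CDG+24, GMM25]. These methods process the whole input.

We borrow several tools. Traversing a spanning tree to turn a graph into a line appears in [HLP08, PSST18], and we localize it with truncated searches in the spirit of [CRT05]. We also use degree reduction by expanders [PY91], region growing [LR99], cut improvement by minimum cuts [AL08, OZ14], and random rounding to make an estimate reproducible [ILPS22].

## 2 Local voting and local graph clustering with weak node attributes

We first describe a way to collect many distinct nodes near a given edge while rarely crossing a sparse cut. We then use votes among such nodes to build the clustering algorithm.

### 2.1 Notations and basic properties of tours

Let $G=(V,E)$ be a finite, simple, connected, unweighted graph. For $S\subseteq V$, let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, let $\mathrm{cut}(S)$ be the number of edges leaving $S$, and let $\Phi(S)=\mathrm{cut}(S)/\mathrm{vol}(S)$. We write $e(S,S')$ for the number of edges between disjoint sets $S$ and $S'$.

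A query returns a degree, an attribute, or an entry of an adjacency list. An entry also gives the position of the same edge in the list of its other endpoint. An *operation* is a query, an arithmetic step or a dictionary access. Constants in $O(\cdot)$ are absolute unless stated otherwise.

A *half-edge* is a pair $(v,e)$ with $v\in e$. We identify a node set $S$ with its $\mathrm{vol}(S)$ half-edges and an edge set $Q$ with its $2|Q|$ half-edges. Let $D(\cdot,\cdot)$ be the size of the symmetric difference under this identification. It obeys the triangle inequality, and $D(S,S')=\mathrm{vol}(S\triangle S')$.

For every $t$ there is a graph $Y_t$ on $\{1,\dots,t\}$, of maximum degree at most 16, in which at least $h\min(|U|,t-|U|)$ edges leave each set $U$. Here $h>0$ is absolute, and neighbors are computable in $O(1)$ operations. To obtain $Y_t$, take the 8-regular expander of [GG81] on $\lceil\sqrt t\rceil^2\le2t$ points, identify $i$ with $i-t$ for $i>t$, and discard loops and repeated edges.

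Define a graph $H$ on the set $E$ by placing a copy of $Y_{\deg v}$ on the adjacency list of each node $v$. We call the edges of $H$ *links*. Then $H$ is connected and has maximum degree at most 32, and linked edges share an endpoint in $G$.

**Proposition 2.1.** *Let $2\le M\le|E|$. Every edge $e$ can be assigned a walk $e=e_0,e_1,\dots,e_{2M}$ in $H$, called its tour and computable deterministically in $O(M^2)$ operations, such that:*

1. *for each $m\le M$, the edges $e_0,\dots,e_{2m}$ have at least $\sqrt m$ distinct endpoints;*
2. *for each $i$ and each $f\in E$, at most 32 edges $e$ have $e_i=f$.*

By the second property, only $O(M\,\mathrm{cut}(K))$ tours meet the cut of any set $K$.

### 2.2 Local clustering with weak node attributes

The algorithm sees the attributes through scores $y_v\in[-1,1]$, which are biased slightly upward inside the target and slightly downward outside. Theorem 3.7 constructs such scores from raw attributes. The inputs are bounds $\varepsilon\le\kappa\varepsilon\le1$ on the size of the bias, a conductance bound $\phi$, and an accuracy $\delta\in(0,1/4]$. Set

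$$
L=\frac{\kappa\ln^2(1/\phi)}{\varepsilon^4},\qquad R=\Big\lfloor\log_{100}\frac1{L\phi}\Big\rfloor,\qquad \rho=\frac{\kappa\ln^2L}{\varepsilon^4R},\qquad \lambda=\Big\lceil\frac{L}{\delta(1+\rho)}\Big\rceil,
$$

$$
r(x)=\lceil256\,\varepsilon^{-2}\ln x\rceil,\qquad r=r(1/\phi),\qquad r_0=r(L).
$$

For fixed $\varepsilon$, the quantity $L$ is polylogarithmic in $1/\phi$, and $\rho\to0$ as $\phi\to0$.

Each edge is judged by the total score of a *panel* of nearby nodes. Nodes of high degree need care. If a few of them formed the panel of a huge number of edges, one unlucky draw could open a huge region outside the target. We therefore give each panel a *level* $\ell$. A panel of level $\ell$ has $r(\ell)$ members, all of degree at most $2\ell$.

Call $v$ a *hub* if $\deg v\ge3r$. For a hub put $\ell_v=\max(\deg v,1/\phi)$ and $r_v=r(\ell_v)$. Split its adjacency list into consecutive *blocks* of length $3r_v$, appending the remainder to the last block. An entry of this list is *steep* if the neighbor has degree greater than $2\deg v$.

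An edge is *heavy* if it touches a hub, and *light* otherwise. A heavy edge is *owned* by its endpoint of larger degree, with ties broken by identifier. In particular, a steep entry of $v$ is never owned by $v$.

---

**Algorithm 1: Status of an edge**

**Input:** an edge $e$.

1. If $e$ is heavy with owner $v$, read the block of $v$ that contains $e$.
   - (a) If at least $r_v$ entries are not steep, the panel of $e$ consists of the neighbors in the first $r_v$ such entries. Its level is $\ell_v$.
   - (b) Otherwise number the steep entries $0,\dots,z-1$. The block has an *offset* $o$, uniform on $\{0,\dots,z-1\}$, which is drawn independently on first use and stored. If $e$ is the $i$th edge of the block owned by $v$, then $e$ *refers to* the steep edge numbered $(i+o)\bmod z$ and takes its panel and level.
2. If $e$ is light, compute its tour with $M=r^2$.
   - (a) If the tour contains a heavy edge, $e$ takes the panel and level of the first one. Otherwise its panel consists of the first $r$ distinct endpoints on the tour, and its level is $1/\phi$.
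   - (b) If $e_0,\dots,e_{2r_0^2}$ are all light, $e$ also has a *small panel*: the first $r_0$ distinct endpoints on the tour.
3. Return **certified** if the panel has positive total score. Otherwise return **plausible** if $e$ has a small panel with positive total score. Otherwise return **rejected**.

---

Each referral more than doubles the degree of the owner, so the recursion ends. Statuses do not depend on the seed.

Panels may fail on about $L$ edges for each edge that leaves the target. This is enough to split the target along cuts much larger than its own boundary. Our search therefore also passes through plausible edges, and through up to $R$ rejected edges between successive certified ones.

Formally, let $\mathrm{dist}(e,f)$ be the least number of rejected edges on a walk from $e$ to $f$ in $H$, ends included. Join two certified edges if their distance is at most $R$, and call the resulting connected classes *cores*. For a core $Q$ let $N_t(Q)=\{e:\mathrm{dist}(Q,e)\le t\}$.

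---

**Algorithm 2: Local graph clustering with weak node attributes**

**Input:** seed $s$ and parameters $\varepsilon,\kappa,\phi,\delta$. **Output:** a cluster $C\subseteq V$.

1. Pick a uniformly random edge at $s$, the *start edge*. If it is not certified, return $\{s\}$.
2. Search $H$ from the start edge to find its core $Q$ and the set $N_R(Q)$.
3. Let $V_Q$ be the set of nodes with more than half of their edges in $N_R(Q)$.
4. Return the smallest set $C_Q$ that minimizes $\lambda\,\mathrm{cut}(S)+D(S,Q)$ over $S\subseteq V_Q$.

---

**Proposition 2.2.** *Let $N=|N_R(Q)|$, or $N=1$ if Algorithm 2 stops in Step 1. The algorithm uses $O(NL^2\log^2d_{\max})$ operations and at most one minimum $s$–$t$ cut computation, in a network with $O(N)$ arcs and integer capacities $O(N+\lambda)$.*

The minimum cut takes almost-linear time [CKL+22]. Both propositions are proved in Appendix A.

## 3 Statistical guarantees on arbitrary graphs

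In the following model, neither the graph nor the target is random.

**Definition 3.1** (Weak attribute model). The target $K$ is any nonempty proper subset of $V$ with $\Phi(K)\le\phi$. The scores $y_v\in[-1,1]$ are independent, with $\mathbb Ey_v\in[\varepsilon,\kappa\varepsilon]$ for $v\in K$ and $\mathbb Ey_v\in[-\kappa\varepsilon,-\varepsilon]$ for $v\notin K$. The seed is drawn from $K$ with probability proportional to degree, independently of the scores.

The distributions may vary from node to node, and the choice $\kappa=1/\varepsilon$ removes the upper bound on the bias. *Noisy labels* are $\pm1$ membership labels, each correct with probability $(1+\varepsilon)/2$. They have $\kappa=1$.

**Assumption 3.2.** $\phi\le1/2$ and $L\phi\le c_0$, where $c_0>0$ is a sufficiently small absolute constant.

For each $\varepsilon>0$ this holds for all small enough $\phi$. It involves neither $n$, nor the size of $K$, nor the degrees. Definition 3.1 and Assumption 3.2 are in force through Theorem 3.6.

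Call an edge *inner*, *cut* or *outer* if it has two, one or no endpoints in $K$. Let $E_K$ be the set of inner edges, let $\mathcal Q$ be the family of cores that meet $E_K$, and put
$$B=\phi\,\mathrm{vol}(K)\ge\mathrm{cut}(K).$$
Two lemmas control the errors on the two sides of the cut.

**Lemma 3.3.** *Among the edges with an endpoint in $K$, the expected number that are not certified is $O(LB)$, and the expected number that are rejected is $O(\rho RB)$.*

**Lemma 3.4.** *We have*
$$\mathbb E\sum_{Q\in\mathcal Q}|Q\setminus E_K|=O(LB),\qquad \mathbb E\Big|\bigcup_{Q\in\mathcal Q}N_R(Q)\Big|=O(\mathrm{vol}(K)).$$

Distinct cores are separated by more than $R$ layers of rejected edges. By Lemma 3.3, some layer has only $O(\rho B)$ edges at $K$, which is negligible compared with $B$. Lemma 3.4 says that tolerating $R$ rejections does not let the search run away. Together they give the main result.

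**Theorem 3.5** (Conductance for an arbitrary cluster). *There is an event $\mathcal G$ of probability $1-O(L\phi/\delta^2)$ on which $s\in C$ and $\mathrm{vol}(C\setminus K)\le2\delta\,\mathrm{vol}(C)$, and for which*
$$\mathbb E[\Phi(C)\mathbf 1_{\mathcal G}]\le(1+O(\delta+\rho))\,\phi,\qquad \mathbb E[N\mathbf 1_{\mathcal G}]=O(\mathrm{vol}(K)).$$

To interpret the theorem, fix $\varepsilon$ and take $\delta=1/\ln(1/\phi)$. The factor multiplying $\phi$ is then
$$1+O_\varepsilon\!\left(\frac{(\ln\ln(1/\phi))^2}{\ln(1/\phi)}\right).$$
By Markov's inequality, for every fixed $\beta>1$ we get $\Phi(C)\le\beta\phi$ with probability at least $1-1/\beta-o(1)$. On $\mathcal G$ we also have $\mathrm{vol}(C)\le(1+o(1))\mathrm{vol}(K)$. Since $1/\phi\le\mathrm{vol}(K)$, Proposition 2.2 gives running time $\mathrm{vol}(K)^{1+o(1)}\log^2d_{\max}$ with probability $1-o(1)$.

Theorem 3.5 allows $K$ to be disconnected, so it cannot promise to find all of $K$. Say that $K$ has *internal conductance at least $\psi$* if
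$$e(S,K\setminus S)\ge\psi\min\{\mathrm{vol}(S),\mathrm{vol}(K\setminus S)\}\quad\text{for all }S\subseteq K.$$

**Theorem 3.6** (Recovery of a connected cluster). *If $K$ has internal conductance at least $\psi>0$, then for the same event $\mathcal G$,*
$$\mathbb E[\mathrm{vol}(C\triangle K)\mathbf 1_{\mathcal G}]=O\Big(\frac{L\phi}{\delta}+\frac{\rho\phi}{\psi}\Big)\mathrm{vol}(K).$$

Since $\rho\to0$, the condition $\psi=\Omega(\phi)$ suffices for vanishing error. The attribute-free conditions in Section 1.2 are quadratic in $\psi$.

We next return to vector attributes of the form used in [YF23], scaled so that the separation of the means is one.

**Theorem 3.7** (Unknown attribute distributions). *Let $G$, $K$ and the seed be as in Definition 3.1. Let $X_v=\mu_v+Z_v\in\mathbb R^d$, where $\mu_v=\mu$ on $K$ and $\|\mu_v-\mu\|_2\ge1$ outside $K$. Suppose that the $Z_v$ are independent and centered, that $\mathbb E\|Z_v\|_2^2=\tau$ for all $v$, and that $\mathbb E\|Z_v\|_2^4\le\nu^4$ for some $\nu\ge1$. Suppose Assumption 3.2 holds with $\varepsilon=1/(800\nu^4)$ and $\kappa=1/\varepsilon$.*

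*Knowing only $\nu$ and $\phi$, one can construct a score function in $O(d/\phi)$ operations near the seed so that Theorems 3.5 and 3.6 hold, with $\mathbb P(\mathcal G)$ reduced by $O((d\nu+\nu^2)\phi^{1/8})$.*

In the notation of [YF23] one can take $\nu=O(1+\hat\sigma\sqrt d/\hat\mu)$. So in fixed dimension every constant ratio $\hat\mu/\hat\sigma>0$ suffices, in place of $\omega(\sqrt{\log n})$.

The common value $\tau$ is an additional assumption. It holds for identically distributed noise, and some condition of this kind is necessary. For example, take mean zero and random-sign noise inside $K$, and random-sign means and no noise outside. The attributes are then independent of $K$.

Finally, we show that the error rate is sharp.

**Theorem 3.8** (Lower bound). *There is an absolute $c_1>0$ such that the following holds for $\varepsilon\le1/2$ and $\phi\le c_1\varepsilon^4$. There is a graph with a family of targets of arbitrarily large volume, each of conductance at most $\phi$ and internal conductance at least $\varepsilon^4/\ln^2(1/\phi)$. For every estimator $C$ that sees the whole graph, the seed and all noisy labels, some target in the family has*
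$$\mathbb E\min\Big\{1,\frac{\mathrm{vol}(C\triangle K)}{\mathrm{vol}(K)}\Big\}=\Omega\Big(\frac{\phi}{\varepsilon^4}\ln^2\frac{\varepsilon^4}{\phi}\Big).$$

For noisy labels and $\psi\ge1/L$, Theorems 3.5 and 3.6 with $\delta=1/4$ bound the same loss by $O((1+\rho)L\phi)$. Hence, for each $\varepsilon\le1/2$ and all small enough $\phi$, the minimax error over this class is $\Theta(\phi\,\varepsilon^{-4}\ln^2(1/\phi))$ with absolute constants, and a local algorithm attains it. At $\phi=c_1\varepsilon^4$ the lower bound is a constant. So for recovery from noisy labels, Assumption 3.2 is necessary up to its logarithmic factor.

## 4 Conclusion and future work

Any fixed amount of signal in independent node attributes lets a local algorithm match the conductance of an arbitrary low-conductance target up to a factor $1+o(1)$, in almost-linear time and with vanishing false positives. The results are theoretical: the constants are large, $\rho$ decays slowly, and we report no experiments. It remains open to find the best rate for $\rho$, to handle arbitrary edge weights, and to obtain the same guarantees from a simple diffusion.

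## A Tours and running time

### A.1 Proof of Proposition 2.1

Order the links by the identifiers of their ends. Keep a link if, in the graph formed by all earlier links, its ends lie in different components and at least one of these has fewer than $M$ elements. The kept links form a forest $F$. Two breadth-first searches, each stopped at $M$ elements, decide in $O(M)$ operations whether a link is kept.

As the links are inserted in order, every component of size less than $M$ is connected in $F$, and every other component is a union of trees of $F$ of size at least $M$. Indeed, merging two small components produces a single tree. Merging a small component with a large one attaches it to a tree of size at least $M$. Merging two large components changes no tree. Since $H$ is connected and $|E|\ge M$, every final tree has at least $M$ elements.

Define the successor of a directed link $(e,f)$ of $F$ to be $(f,g)$, where $g$ follows $e$ in a fixed cyclic order of the $F$-neighbors of $f$. This is a permutation of the directed links, and its cycles are the Euler tours of the trees. The tour of $e$ starts along the first $F$-link at $e$ and follows successors.

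In $2m$ steps the tour either covers its whole tree or uses $2m$ distinct directed links. In both cases it visits at least $m$ distinct edges of $G$. Since $G$ is simple, these have at least $\sqrt m$ endpoints, which proves the first property. For $i\ge1$, the $i$th directed link of a tour determines the first one, and at most 32 directed links end at $f$. This proves the second property, which is trivial for $i=0$. ∎

### A.2 Proof of Proposition 2.2

A tour costs $O(r^4)=O(L^2)$ operations. A chain of referrals reads $O(\log d_{\max})$ blocks, each of length $O(L\log d_{\max})$. One status therefore costs $O(L^2\log^2d_{\max})$, and we store it once computed.

For Step 2, give the start edge label 0. Whenever an edge receives a new, smaller label $t$, it offers each linked edge the label $0$, $t$ or $t+1$, according as that edge is certified, plausible or rejected. Offers above $R$ are ignored. At termination the labelled edges form $N_R(Q)$, and the certified ones among them form $Q$. Each label changes at most $R+1=O(L)$ times, and at most $33N$ statuses are needed.

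We have $\mathrm{vol}(V_Q)\le4N$. Let $q(v)$ be the number of edges of $Q$ at $v$. Join a source to each $v\in V_Q$ with capacity $q(v)$, and join $v$ to a sink with capacity $\deg v-q(v)$. Give each edge at $V_Q$ capacity $\lambda$, and merge $V\setminus V_Q$ into the sink. The cut with source side $S$ has value $\lambda\,\mathrm{cut}(S)+D(S,Q)$ minus a constant. ∎

## B Proofs

By taking $c_0$ small, we may assume that $1/\phi$, $L$ and $R$ exceed any absolute constant we need. We have $L\le1/\phi$, so $r_0\le r$ and $\rho\le L$. Also $\kappa r^2=O(L)$ and $\kappa r_0^2=O(\rho R)$. Since $(\ln^2\ell)/\ell$ decreases for large $\ell$,
$$r(\ell)^2\le\ell/100\qquad\text{for all }\ell\ge1/\phi.\tag{1}$$
Connectivity gives $\mathrm{vol}(K)\ge1/\phi$. Hence $r^2\le|E|$, and $3r_v\le\deg v$ for every hub, so Algorithm 1 is well defined.

We regard all offsets as drawn in advance. A block of a hub $v$ is *mixed* if it contains at least $r_v/(4\kappa)$ cut edges. Let $\mathcal S_0$ consist of the cut edges and all edges in mixed blocks. We define *spoiled* edges as follows.

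- A heavy edge is spoiled if its chain of referrals, including itself, meets $\mathcal S_0$.
- A light edge is spoiled if its tour contains a cut edge or a spoiled heavy edge.

The set $\mathcal S$ of spoiled edges contains every cut edge. It depends on the offsets but not on the scores. Let $\mathcal O$ be the set of unspoiled outer edges.

### B.1 Proof of Lemma 3.3

By Lemma C.2, $\mathbb E|\mathcal S|=O(LB)$. The same lemma shows that the expected number of unspoiled inner edges that are not certified is at most $\phi^{32}\mathrm{vol}(K)\le B$. This proves the first claim.

Let $\mathcal B$ consist of the cut edges and the heavy inner edges that are not certified. Lemma C.2 gives $\mathbb E|\mathcal B|=O(\kappa B)$. Every rejected edge at $K$ that is not in $\mathcal B$ is light and inner. By Proposition 2.1, the expected number of edges whose initial segment $e_0,\dots,e_{2r_0^2}$ meets $\mathcal B$ is $O(\kappa r_0^2B)$.

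Consider a rejected light inner edge $e$ whose initial segment avoids $\mathcal B$. No link joins an inner edge to an outer edge, so the whole segment is inner. If it contained a heavy edge, the first one would be certified and would give its panel to $e$, a contradiction. Thus $e$ has a small panel inside $K$ with nonpositive total score.

The expected number of spoiled edges with such a small panel is at most $L^{-128}\,\mathbb E|\mathcal S|=O(B)$. The expected number of unspoiled rejected inner edges is at most $B$. The total is $O(\kappa r_0^2B)=O(\rho RB)$. ∎

### B.2 Proof of Lemma 3.4

Fix the offsets. Call a walk in $H$ *admissible* if each of its subwalks without certified edges contains at most $R$ rejected edges, counted with multiplicity.

Let $Q\in\mathcal Q$ and $e\in N_R(Q)\cap\mathcal O$. There is an admissible walk from an inner edge to $e$. Take its longest final segment inside $\mathcal O$. The edge preceding this segment is linked to an outer edge, so it is not inner. It is not in $\mathcal O$ either, so it is spoiled. The segment therefore begins at one of at most $32|\mathcal S|$ edges, which are determined by the offsets.

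Apply Lemma C.4 to each of these starting edges. Given the offsets, the sets $N_R(Q)$ with $Q\in\mathcal Q$ together contain at most $32\cdot100^R|\mathcal S|$ edges of $\mathcal O$ in expectation, of which at most $32|\mathcal S|$ are certified in expectation. Every edge outside $\mathcal O$ is inner or spoiled. Both claims follow from $\mathbb E|\mathcal S|=O(LB)$ and $100^RLB\le\mathrm{vol}(K)$. ∎

### B.3 Proof of Theorem 3.5

We construct a good feasible set $S_Q$ for every core, compare $C_Q$ with it, and then average over the seed. All sums over $Q$ range over $\mathcal Q$.

**Choosing a thin layer.** Let $\mathcal F$ be the set of rejected edges with an endpoint in $K$. Let $\mathcal F_t$ consist of those at distance exactly $t+1$ from the set of all certified edges. These sets are disjoint, so some integer $0\le t<\lfloor R/2\rfloor$ has $|\mathcal F_t|\le|\mathcal F|/\lfloor R/2\rfloor$. Distinct cores are at distance greater than $R\ge2(t+1)$, so their sets $N_{t+1}(\cdot)$ are disjoint.

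Let $u_Q(v)$ be the number of edges of $N_t(Q)$ at $v$, and define
$$S_Q=\{v\in K:u_Q(v)>\tfrac12\deg v\},\qquad m_Q=\sum_{v\in K}\min\{u_Q(v),\deg v-u_Q(v)\}.$$
The sets $S_Q$ are disjoint, and $S_Q\subseteq V_Q$.

By the expansion of the graphs $Y_{\deg v}$, at least $h\,m_Q$ links at nodes of $K$ leave $N_t(Q)$. The far end of such a link is a rejected edge at distance exactly $t+1$ from $Q$, and it is farther from every other core. So it lies in $\mathcal F_t$ and determines $Q$. Hence $h\sum_Qm_Q\le32|\mathcal F_t|$, and Lemma 3.3 gives
$$\mathbb E\sum_Qm_Q=O(\rho B).\tag{2}$$

Consider an edge between $S_Q$ and $K\setminus S_Q$. If it lies in $N_t(Q)$, then $m_Q$ counts it at its endpoint outside $S_Q$. Otherwise $m_Q$ counts it at its endpoint in $S_Q$. Since the $S_Q$ are disjoint subsets of $K$, it follows that
$$e(S_Q,K\setminus S_Q)\le m_Q,\qquad\mathbb E\sum_Q\mathrm{cut}(S_Q)\le(1+O(\rho))B.\tag{3}$$

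On the half-edges at nodes of $K$, the sets $S_Q$ and $N_t(Q)$ differ in exactly $m_Q$ places. The edges of $N_t(Q)\setminus Q$ are not certified, and these sets are disjoint for different $Q$. At nodes outside $K$, the core $Q$ has at most $2|Q\setminus E_K|$ half-edges. By (2), Lemmas 3.3 and 3.4, and $\rho\le L$,
$$\mathbb E\sum_QD(S_Q,Q)=O(LB).\tag{4}$$

**Comparing with the minimizer.** Optimality of $C_Q$ gives
$$\lambda\,\mathrm{cut}(C_Q)+D(C_Q,Q)\le\lambda\,\mathrm{cut}(S_Q)+D(S_Q,Q).$$
Put $\xi_Q=D(C_Q,Q)+D(S_Q,Q)$. Then $\mathrm{vol}(C_Q\triangle S_Q)\le\xi_Q\le\lambda\,\mathrm{cut}(S_Q)+2D(S_Q,Q)$. Since $\lambda=\Theta(L/(\delta(1+\rho)))$, estimates (3) and (4) give
$$\mathbb E\sum_Q\mathrm{cut}(C_Q)\le(1+O(\delta+\rho))B,\qquad\mathbb E\sum_Q\xi_Q=O(LB/\delta).\tag{5}$$

**Averaging over the seed.** The seed and the start edge form a uniformly random half-edge at $K$, independent of the scores and offsets. Given the scores and offsets, a core $Q$ is thus selected with probability at most $2|Q|/\mathrm{vol}(K)$.

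Let $\mathcal G$ be the event that the following three conditions hold.

1. The start edge is inner and certified. This fails with probability $O(L\phi)$, by Lemma 3.3 and $\mathrm{cut}(K)\le B$.
2. Its core $Q$ satisfies $\xi_Q\le2\delta|Q|$. Cores in $\mathcal Q$ that violate this have at most $\sum_Q\xi_Q/\delta$ half-edges in total.
3. The seed lies in $C_Q$. At most $D(C_Q,Q)\le\xi_Q$ half-edges of $Q$ violate this.

By (5), $\mathbb P(\mathcal G)=1-O(L\phi/\delta^2)$. On $\mathcal G$,
$$\min\{\mathrm{vol}(C_Q),\mathrm{vol}(S_Q)\}\ge2(1-\delta)|Q|,\tag{6}$$
and so $\mathrm{vol}(C_Q\setminus K)\le\xi_Q\le2\delta|Q|\le2\delta\,\mathrm{vol}(C_Q)$. Moreover,
$$\mathbb E[\Phi(C)\mathbf 1_{\mathcal G}]\le\mathbb E\sum_Q\frac{2|Q|}{\mathrm{vol}(K)}\cdot\frac{\mathrm{cut}(C_Q)}{2(1-\delta)|Q|}\le(1+O(\delta+\rho))\phi.$$
On $\mathcal G$ the selected core belongs to $\mathcal Q$, so Lemma 3.4 gives the bound on $N$. ∎

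### B.4 Proof of Theorem 3.6

We keep the notation of the preceding proof. We have $\mathrm{vol}(C_Q\triangle K)\le\xi_Q+\mathrm{vol}(K\setminus S_Q)$. By (5), the first term contributes $O(LB/\delta)$ in expectation.

Given the scores and offsets, (6) shows that $\mathcal G$ holds with selected core $Q$ with probability at most $2\,\mathrm{vol}(S_Q)/\mathrm{vol}(K)$. The second term therefore contributes at most
$$\mathbb E\sum_Q\frac{2\,\mathrm{vol}(S_Q)\,\mathrm{vol}(K\setminus S_Q)}{\mathrm{vol}(K)}\le2\,\mathbb E\sum_Q\min\{\mathrm{vol}(S_Q),\mathrm{vol}(K\setminus S_Q)\}\le\frac2\psi\,\mathbb E\sum_Qm_Q,$$
where the last step uses (3). By (2), this is $O(\rho B/\psi)$. ∎

### B.5 Proof of Theorem 3.7

**The score function.** Put $n_0=\lceil\phi^{-1/4}\rceil$ and $T=200\nu^4$. Compute the tour of the start edge with $M=n_0^2\le|E|$, and take its first $n_0$ distinct endpoints. Let $\bar X$ be the mean of their attributes, and let $\bar\tau$ be the mean of $\|X_v-\bar X\|_2^2$ over them.

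Round each coordinate of $\bar X$ down to a grid of spacing $1/(10\sqrt d)$, obtaining a vector $a$. Round $\bar\tau+0.3$ up to a grid of spacing $0.1$, obtaining $\theta$. Every grid has an independent uniform shift. Use the scores
$$y_v=\frac{\theta-\min\{\|X_v-a\|_2^2,T\}}{T}.$$

Let $a^*$ and $\theta^*$ be the results of rounding $\mu$ and $\tau+0.3$ on the same grids, and let $y_v^*$ be the corresponding scores. Given the shifts, the $y_v^*$ are independent of each other and of the start half-edge.

**The two score functions usually coincide.** By Proposition 2.1, the tour meets a cut edge with probability $O(M\phi)=O(\sqrt\phi)$. Otherwise all sampled nodes lie in $K$. They are chosen independently of the noise. Write $\bar Z=\bar X-\mu$, so that $\bar\tau$ is the sample mean of $\|Z_v\|_2^2$ minus $\|\bar Z\|_2^2$. Since $\tau\le\nu^2$,
$$\mathbb E\|\bar X-\mu\|_1\le\nu\sqrt{d/n_0},\qquad\mathbb E|\bar\tau-\tau|\le2\nu^2/\sqrt{n_0}.$$
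A uniformly shifted grid of spacing $\gamma$ separates two numbers $x,x'$ with probability at most $|x-x'|/\gamma$. Hence $(a,\theta)=(a^*,\theta^*)$ except with probability $O((d\nu+\nu^2)\phi^{1/8})$.

**The scores $y^*$ have the required bias.** We have $\|a^*-\mu\|_2\le0.1$ and $\tau+0.3\le\theta^*\le\tau+0.4\le T$, so $|y_v^*|\le1$. Put $t=\|\mu_v-a^*\|_2$ and $g_v=\mathbb E\min\{\|X_v-a^*\|_2^2,T\}$. There are three cases.

- If $v\in K$, then $g_v\le\tau+t^2\le\tau+0.01$.
- If $v\notin K$ and $t\le\sqrt T/2$, then $t\ge0.9$. Truncation occurs only when $\|Z_v\|_2>\sqrt T/2$, and then $\|X_v-a^*\|_2^2\le4\|Z_v\|_2^2\le16\|Z_v\|_2^4/T$. Thus $g_v\ge\tau+0.81-16\nu^4/T=\tau+0.73$.
- If $v\notin K$ and $t>\sqrt T/2$, then $g_v\ge\frac T{16}\mathbb P(\|Z_v\|_2\le\sqrt T/4)\ge\frac T{16}-\tau\ge\tau+1$.

So $\mathbb Ey_v^*\ge1/(4T)=\varepsilon$ on $K$, and $\mathbb Ey_v^*\le-\varepsilon$ outside $K$. Apply Theorems 3.5 and 3.6 to $y^*$ conditionally on the shifts, and intersect $\mathcal G$ with the event $(a,\theta)=(a^*,\theta^*)$. ∎

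### B.6 Proof of Theorem 3.8

Put $x=\varepsilon^4/\phi$, $m=\lfloor\varepsilon^{-2}(\ln x)/40\rfloor$ and $J=\lceil8/(\phi m^2)\rceil$. For small $c_1$ we have $m\ge2$, $J-1\ge\sqrt x$ and $J\le16/(\phi m^2)$.

Take a center node and $g$ groups of $J$ disjoint $m$-cliques, where $g\ge1$ is arbitrary. Join each clique to the center by one edge. Each clique then has volume $u=m(m-1)+1\in[m^2/2,m^2]$. Also attach an arbitrarily long path to the center, so that the targets may be small relative to the graph.

A target consists of the center and all cliques except one from each group. Choose the omitted cliques independently and uniformly. All targets have the same volume, which lies between $gJm^2/4$ and $2gJu$. Their cut is $g+1\le2g$, so their conductance is at most $\phi$.

To bound the internal conductance, it suffices to consider sets $S\subseteq K$ that avoid the center. Each clique meeting $S$ contributes at least one edge to $e(S,K\setminus S)$ and at most $m^2$ to $\mathrm{vol}(S)$. The internal conductance is thus at least $1/m^2\ge\varepsilon^4/\ln^2(1/\phi)$.

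Given the seed, the omitted indices remain independent, and each is uniform on at least $J-1$ values. Only the labels in a group depend on that group's index. For each value of the index, compare the law of these labels with their law when no clique is omitted. The Kullback–Leibler divergence is
$$m\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3m\varepsilon^2\le\frac3{20}\ln(J-1).$$
This bounds the mutual information between the index and the data. By Fano's inequality, every guess of the index is wrong with probability at least $1/2$.

Given $C$, guess in each group a clique in which $C$ has least volume. If the guess is wrong, the guessed clique and the omitted clique together contribute at least $u$ to $\mathrm{vol}(C\triangle K)$. Since $gu\le\mathrm{vol}(K)$, the expected loss is at least
$$\frac{gu/2}{2gJu}=\frac1{4J}\ge\frac{\phi m^2}{64}.$$
Some target has loss at least this average. ∎

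## C Technical lemmas

**Lemma C.1** (Referrals). *Let $f$ be a heavy edge with owner $w$, and let $n_f$ count the heavy edges whose chain of referrals contains $f$, including $f$ itself. Then $n_f\le1+\log_2\deg w$ and $\mathbb En_f\le2$.*

*Proof.* Let $v$ be the other endpoint of $f$. A referral to $f$ can come only from an edge owned by $v$ in the block of $v$ that contains $f$. If this block makes referrals, it has fewer than $r_v$ edges owned by $v$ and more than $2r_v$ steep entries. So at most one edge refers to $f$, and this happens with probability at most $1/2$. The first bound follows because the owners' degrees double along a chain.

For the second, write $n_f=1+\sum_e\mathbf 1\{e\text{ refers to }f\}\,n_e$, summing over the edges owned by $v$. The indicators depend on an offset at $v$, whereas each $n_e$ depends only on offsets at nodes of degree smaller than $\deg v$. Induction on the degree of the owner gives $\mathbb En_f\le1+\frac12\cdot2$. ∎

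**Lemma C.2** (Reliability of panels). *The expected number of spoiled heavy edges is $O(\kappa B)$, and $\mathbb E|\mathcal S|=O(LB)$. Given the offsets, the following also hold.*

1. *An unspoiled inner edge of level $\ell$ fails to be certified with probability at most $\ell^{-32}$. An unspoiled outer edge of level $\ell$ is certified with probability at most $\ell^{-32}$.*
2. *A small panel inside $K$ has nonpositive total score with probability at most $L^{-128}$. The small panel of an edge in $\mathcal O$ has positive total score with probability at most $L^{-128}$.*

*Proof.* A mixed block of $v$ has fewer than $6r_v$ edges, hence at most $24\kappa$ edges per cut edge in it. Each cut edge lies in at most two blocks, so $|\mathcal S_0|\le49\kappa B$. By Lemma C.1, the expected number of spoiled heavy edges is at most $98\kappa B$. Each edge lies on at most $32(2r^2+1)$ tours, so $\mathbb E|\mathcal S|=O(\kappa r^2B)=O(LB)$.

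Let $e$ be an unspoiled inner edge of level $\ell$. The tour and the referrals that lead to its panel contain no cut edge, so they consist of inner edges. The panel therefore either lies inside $K$ or comes from an unmixed block of a hub in $K$. In both cases less than a $1/(4\kappa)$ fraction of it lies outside $K$. Its expected total score is at least
$$r(\ell)\big(\tfrac34\varepsilon-\tfrac14\varepsilon\big)=r(\ell)\,\varepsilon/2.$$
Hoeffding's inequality bounds the failure probability by $\exp(-r(\ell)\varepsilon^2/8)\le\ell^{-32}$. Outer edges are symmetric.

The small panel of an edge in $\mathcal O$ lies outside $K$. For a small panel on one side of the cut, Hoeffding's inequality gives the bound $\exp(-r_0\varepsilon^2/2)\le L^{-128}$. ∎

**Lemma C.3** (Overlap of panels). *For any offsets, any node $w$ and any $\ell\ge1/\phi$, at most $\ell^4$ edges of level at most $\ell$ have $w$ in their panel. At most $L^2$ edges have $w$ in their small panel.*

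*Proof.* If $w$ belongs to a panel of level at most $\ell$, then $\deg w\le2\ell$. So $w$ is listed in at most $2\ell$ blocks, and each block of a hub $v$ with $\ell_v\le\ell$ has fewer than $6r(\ell)$ edges. By Lemma C.1 and (1), the number of heavy edges in question is at most $2\ell\cdot6r(\ell)(1+\log_2\ell)\le\ell^2$.

The tour of a light edge in question contains one of these heavy edges or an edge at $w$. By (1), each edge lies on at most $32(2r^2+1)\le\ell$ tours. The total is at most $\ell^2+\ell(\ell^2+2\ell)\le\ell^4$.

A member of a small panel has degree less than $3r$. It thus lies in at most $3r\cdot32(2r^2+1)=O(L^{3/2})$ small panels, which is at most $L^2$. ∎

The last lemma uses Finner's inequality [Fin92] in the following form. Suppose that events $A_1,\dots,A_m$ are determined by sets $W_1,\dots,W_m$ of independent variables, and that each variable belongs to at most four of these sets. Then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/4}$.

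**Lemma C.4** (The search dies out beyond the target). *Fix the offsets and an edge $e^*\in\mathcal O$. The expected number of edges reachable from $e^*$ by an admissible walk inside $\mathcal O$ is at most $100^R$. The expected number of certified such edges is at most $1$.*

*Proof.* A *state* $x$ is an edge of $\mathcal O$ together with a proposed status, where "plausible" may be proposed only if the edge has a small panel. Its *witness set* $W(x)$ is the panel, the small panel or the empty set, according as the proposed status is certified, plausible or rejected. Two states are *adjacent* if their edges are linked or their witness sets intersect.

Consider a sequence $x_0,\dots,x_z$ of states in which consecutive states are adjacent. Let $g_1<\dots<g_m$ be the positions of its certified states, and put $g_0=0$ and $g_{m+1}=z+1$. For $0\le p\le m$, *stretch $p$* consists of the positions $g_p\le i<g_{p+1}$. The sequence is a *trail* if each stretch contains at most $R$ rejected states. A trail is *true* if every proposed status is the actual one. Every admissible walk inside $\mathcal O$ gives a true trail.

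**Reducing overlaps.** Among the true trails from $e^*$ to a given edge, choose one with the fewest certified positions, and among those a shortest one. We claim that each node lies in at most four of its witness sets.

Suppose that $i<j$ and that $W(x_i)$ meets $W(x_j)$. If $i$ and $j$ lie in the same stretch, then $j=i+1$, since otherwise the states between them could be deleted.

Now suppose that $i$ lies in stretch $p$ and $j$ lies in stretch $q\ge p+2$. Let $a$ and $a'$ count the rejected states of stretch $p$ before and after $i$. Define $b$ and $b'$ likewise for $j$ in stretch $q$. Thus $a+a'\le R$ and $b+b'\le R$.

- If $a+b\le R$, follow the trail up to $i$, jump to $j$, go backward to $g_q$, and then go forward to the end. The one new stretch has $a+b$ rejected states. The result is a true trail with $m-(q-p-1)$ certified positions.
- If $a+b>R$, then $a'+b'<R$. Also $a,b>0$, so neither $x_i$ nor $x_j$ is certified. Follow the trail up to $g_{p+1}$, go backward to $i$, jump to $j$, and go forward to the end. The one new stretch has $a'+b'$ rejected states. Again the result is a true trail with $m-(q-p-1)$ certified positions.

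Both cases contradict minimality. So a node occurs in at most two stretches, and in at most two witness sets in each. This proves the claim.

Now fix any trail in which each node lies in at most four witness sets. If it is true, then each of its nonempty witness sets has positive total score. By Finner's inequality and Lemma C.2, it is true with probability at most
$$\prod_{x_i\text{ certified}}\ell(x_i)^{-8}\prod_{x_i\text{ plausible}}L^{-32},\tag{7}$$
where $\ell(x)$ is the level of the edge of $x$.

**Summing over trails.** Assign weights
$$\omega(x)=\begin{cases}100^R\,\ell(x)^{-8}&\text{if $x$ is certified},\\ L^{-32}&\text{if $x$ is plausible},\\ 1/100&\text{if $x$ is rejected}.\end{cases}$$
A trail with $m$ certified positions has at most $R(m+1)$ rejected ones, and at most $Rm$ if its last state is certified. Hence (7) is at most $100^R\prod_i\omega(x_i)$ in general, and at most $\prod_i\omega(x_i)$ if the last state is certified. It remains to show that the products $\prod_i\omega(x_i)$, over all trails from $e^*$, sum to at most 1.

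Put $\bar\omega(x)=\omega(x)(1+|W(x)|)$. By (1) and $100^R\le1/\phi\le\ell(x)$, a certified state has $\bar\omega(x)\le\ell(x)^{-6}$. A plausible state has $\bar\omega(x)\le L^{-31}$. The states of any one edge therefore have total $\bar\omega$ at most
$$1/100+\phi^6+L^{-31}\le1/64.$$
By Lemma C.3, with levels grouped dyadically, the states whose witness set contains a given node have total $\bar\omega$ at most
$$L^2L^{-31}+\sum_{i\ge0}(2^{i+1}/\phi)^4(2^i/\phi)^{-6}\le L^{-29}+22\phi^2\le1/2.$$
Consequently, for every state $x$,
$$\sum_{x'\text{ adjacent to }x}\bar\omega(x')\le\frac{32}{64}+\frac{|W(x)|}2=\frac{1+|W(x)|}2.\tag{8}$$

Let $\Sigma_z$ be the sum of $\omega(x_0)\cdots\omega(x_{z-1})\,\bar\omega(x_z)$ over all sequences of consecutively adjacent states that start at $e^*$. Then $\Sigma_0\le1/64$, and (8) gives $\Sigma_{z+1}\le\Sigma_z/2$. Since $\omega\le\bar\omega$, the total weight of all trails from $e^*$ is at most $\sum_z\Sigma_z\le1/32$. ∎
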